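# Memory, Dimension and Curvature Do Not Decouple in Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of learning in generalized linear bandits with memory. For dimension $d$, memory length $m$ and curvature parameter $\kappa$, Ann et al. (2026) prove the regret bound $\widetilde O(\sqrt{mT}+d\sqrt T+\sqrt\kappa\,d^2(mT)^{1/4}+\kappa d^2)$ under a coverage condition. In their model, under coverage, we show that the minimax regret is
$$\min\big\{T,\ \kappa^{1/3}(dT)^{2/3},\ d\sqrt T+dm+\kappa d^2\big\}$$
up to logarithmic factors and an additive $m$. This holds for every nonzero memory exponent once $d\gtrsim\log(2\kappa)$. The third term of their bound is therefore not an artifact of the proof. Its factor $d^2$ is optimal already for linear rewards, so no algorithm attains $\widetilde O(\sqrt{mT}+d\sqrt T)$ uniformly. Its factor $\sqrt\kappa$ is optimal among bounds that depend only polylogarithmically on the parameter norm.

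## 1 Introduction

A recommender changes the tastes that it is trying to learn. Linear bandits with memory (Clerici et al., 2024) model this by multiplying the preference vector by a power of the regularized Gram matrix of the last $m$ actions. Ann et al. (2026) extend the model to generalized linear rewards. Provided that a warm-up phase quickly covers all feature directions, they obtain
$$\mathrm{Reg}_T=\widetilde O\big(\sqrt{mT}+d\sqrt T+\sqrt\kappa\,d^2(mT)^{1/4}+\kappa d^2\big).\tag{1}$$

Only the third term of (1) couples memory to dimension and curvature. It arises from an eigenvalue telescoping step, and the authors omit it when they report $\widetilde O(\sqrt{mT}+d\sqrt T)$ for linear rewards. This leads to a first question: *can the coupling term be removed or reduced?*

Liu and Jia (2026) later proved the bound $\widetilde O(d\sqrt T+dm+\kappa d^2)$ for arbitrary bounded memory maps. They show that $d\sqrt T+dm$ is necessary for a specially designed map, and leave the necessity of $\kappa d^2$ open. Their instance hides a coordinate until it has been played for $m$ rounds. It does not address the matrix-power model with coverage, where every direction can be observed. This leads to a second question: *what is the joint price of memory, dimension and curvature in that model?*

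We answer both questions. Our contributions are the following.

- We prove a lower bound of order $\min\{T,\kappa^{1/3}(dT)^{2/3},d\sqrt T+dm\}$ for both rotting and rising memory (Theorem 1). The main tool is a pointwise inequality for matrix powers on an exponentially large family of nearly orthogonal actions.
- We show that $\kappa d^2$ is necessary and give matching upper bounds. This determines the minimax regret in all four parameters (Theorem 2).
- We deduce that neither exponent in the coefficient $\sqrt\kappa\,d^2$ of (1) can be lowered, in the sense of Corollary 1.

## 2 Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean, $\|x\|_H^2=x^\top Hx$, and $\mathrm{sig}(z)=1/(1+e^{-z})$. Mutual information is written $\mathcal I(\cdot\,;\cdot)$. The letters $c,C$ denote positive absolute constants. In our results, $\widetilde O$ and $\widetilde\Omega$ hide only powers of $\log(dm\kappa T)$.

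### 2.1 Generalized Linear Bandits with Memory

Fix $m\ge2$ and $\gamma\ne0$. In round $t$ the learner picks $x_t$ from a closed subset $\mathcal X$ of the unit ball of $\mathbb R^d$. With $x_t=0$ for $t\le0$, the *feature* and the *score* are
$$b_t=\Big(I+\sum_{s=1}^m x_{t-s}x_{t-s}^\top\Big)^{\gamma}x_t,\qquad z_t=b_t^\top\theta^*.$$
The reward has density $\exp(yz_t-\psi(z_t))$ with respect to a base measure, so its mean is $\mu(z_t)$ with $\mu=\dot\psi$. The only unknown is $\theta^*$, and $\|\theta^*\|\le C_\theta$. The regret is
$$\mathrm{Reg}_T=\mathrm{OPT}(T)-\mathbb E\sum_{t\le T}\mu(z_t),$$
where $\mathrm{OPT}(T)$ is the value of the best action sequence.

Let $\rho=\max_{x\in\mathcal X}\|x\|$. Every feature has norm at most $B=\rho(1+\rho^2m)^{\max\{\gamma,0\}}$.

**Assumption 1 (Link function).** On $[-BC_\theta,BC_\theta]$ we have $1/\kappa\le\dot\mu\le1$ and $|\ddot\mu|\le\dot\mu$, and $\mu$ varies by at most $2$.

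**Assumption 2 (Coverage).** For $L=m+\lceil128\,d\log d\rceil$, some block of $m+L$ actions satisfies $\sum_{i=m+1}^{m+L}b_ib_i^\top\succeq\frac{B^2L}{128d}I$.

Assumption 2 is a scale-free form of the warm-up condition behind (1). We write $\mathfrak R_\gamma(d,m,\kappa,T)$ for the supremum, over all $(\mathcal X,C_\theta,\psi)$ satisfying both assumptions, of $\inf_{\text{learner}}\sup_{\theta^*}\mathrm{Reg}_T$.

### 2.2 Scalings and Reward Families

Our instances use actions of a common norm $\rho$, in one of two scalings.

- **(A)** $\rho=1$ and $\gamma=\pm1/\log_2(1+m)$. The memory bound $R=(1+m)^{\max\{\gamma,0\}}$ of Ann et al. is then at most $2$.
- **(B)** $\gamma\ne0$ is arbitrary and $\rho^2=1/(2m\max\{1,|\gamma|\})$.

In both cases we put $\omega=\min\{1,|\gamma|\}/6$.

We use unit-variance Gaussian rewards, logistic rewards, and a *leaky logistic* family with a threshold $z_0$. In the last family the reward is the sum of independent $\mathrm{Bernoulli}(\mathrm{sig}(z-z_0))$ and $\mathcal N(z/\kappa,1/\kappa)$ variables. Exponential tilting commutes with convolution, so this is a canonical family, with
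$$\mu(z)=z/\kappa+\mathrm{sig}(z-z_0).$$
It satisfies Assumption 1 whenever $\kappa\ge4$ and $BC_\theta\le\kappa/2$.

## 3 Main Results

### 3.1 Lower Bound

**Two ways to buy information.** In our instances an action reaches its full value only when it fills the memory. The actions differ through a hidden vector of norm about $\Delta$. Until the learner has about $d$ nats of information on this vector, it loses about $\Delta$ per round.

The learner can try many actions briefly. Each such round costs a constant and yields about $\Delta^2/(\kappa d)$ nats. Alternatively, it can stay with one action until further plays cost little. This costs about $m$ and reveals one direction. The regret is thus about $\min\{T\Delta,\ \kappa d^2/\Delta^2,\ dm\}$, and optimizing $\Delta$ suggests the following bound.

**Theorem 1 (Lower bound).** *Take scaling (A) or (B), and let $d\ge C\omega^{-12}$. Take either*

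1. *$S=1$, with Gaussian or logistic rewards; or*
2. *$S=\sqrt\kappa$ for some $\kappa\ge4$, with leaky logistic rewards and a suitable threshold.*

*Let $C_\theta=S/(2\rho)$. There is a finite action set satisfying Assumption 2 such that, for every $T$ and every learner, some $\theta^*$ gives*
$$\mathrm{Reg}_T\ \ge\ \frac{c\,\omega^{14}}{\log(1+T)}\min\big\{T,\ (SdT)^{2/3},\ d\sqrt T+dm\big\}-2m.$$
*Assumption 1 holds with parameter $1$ for Gaussian rewards, $6$ for logistic rewards, and $\kappa$ in case 2.*

**Discussion of Theorem 1.** In scaling (A) and case 1, every problem constant suppressed in (1) is $O(1)$. By Lemma 3, the warm-up of Ann et al. ends within $32$ blocks for any block length above $128\,d\log d$. The theorem therefore applies under their own hypotheses. Scaling (B) covers every fixed exponent by using shorter actions and a proportionally longer parameter. In the rotting instances the known part of the score is negative, so repetition wears off a penalty. The proof is in Appendix B.

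### 3.2 Minimax Regret

Define
$$\Phi=\min\big\{T,\ \kappa^{1/3}(dT)^{2/3},\ d\sqrt T+dm+\kappa d^2\big\}.$$

**Theorem 2 (Minimax regret).** *For all $\gamma\neq0$, $m\ge2$, $\kappa\ge1$, $T\ge1$ and $d\ge C\max\{\omega^{-12},\log(2\kappa)\}$,*
$$\widetilde\Omega(\omega^{14}\Phi)-2m\ \le\ \mathfrak R_\gamma(d,m,\kappa,T)\ \le\ \widetilde O(\Phi+m).$$

**Discussion of Theorem 2.** For $m\ge\kappa d$ the rate has four phases.

| Horizon | Order of $\Phi$ |
|---|---|
| $T\le\kappa d^2$ | $T$ |
| $\kappa d^2\le T\le\sqrt{dm^3/\kappa}$ | $\kappa^{1/3}(dT)^{2/3}$ |
| $\sqrt{dm^3/\kappa}\le T\le m^2$ | $dm$ |
| $T\ge m^2$ | $d\sqrt T$ |

For arbitrary memory maps, the cost $dm$ is due already at $T=dm$ (Liu and Jia, 2026). Here it is due only at $T=\sqrt{dm^3/\kappa}$.

The rate is related to (1) through a weighted geometric mean:
$$\min\{\kappa^{1/3}(dT)^{2/3},\,dm\}\ \le\ \kappa^{1/5}d^{4/5}(mT)^{2/5}=\big(\sqrt{mT}\big)^{3/5}\big(\sqrt\kappa\,d^2(mT)^{1/4}\big)^{2/5}.$$
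Hence Theorem 2 implies (1) on this class, with no dependence on $C_\theta$. At $m=\kappa d^3$ and $T=\kappa d^5$, both memory terms of (1) equal $\kappa d^4$, which is also the order of $\Phi$. So (1) is tight along this curve, and perturbing the curve gives the next result.

**Corollary 1 (Optimality of the coupling term).**

*(a) Consider Gaussian or logistic rewards with unit actions, $C_\theta\le1$, $R\le2$ and Assumption 2. At $m=d^2$ and $T=\lceil d^{7/2}\rceil$, every learner has worst-case regret $\widetilde\Omega(d^3)$, whereas $\sqrt{mT}+d\sqrt T=O(d^{11/4})$. Moreover, any uniform guarantee $\widetilde O(\sqrt{mT}+d\sqrt T+d^r(mT)^{1/4}+d^2)$ has $r\ge2$.*

*(b) Fix $\gamma\ne0$. If $\mathfrak R_\gamma=\widetilde O(\sqrt{mT}+d\sqrt T+\kappa^pd^r(mT)^{1/4}+\kappa d^2)$ for constants $p,r$, then $p\ge1/2$ and $r\ge2$.*

Part (a) is consistent with the four-term bound (1). It shows that the two-term form for linear rewards needs a restriction on $T$. In part (b), the conclusion about $\kappa$ uses parameter norms that grow like $\sqrt\kappa$. It therefore concerns bounds that are polylogarithmic in $C_\theta$, whereas Ann et al. suppress polynomial factors in $C_\theta$. The proofs are in Appendix C.

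### 3.3 Regret Analysis

**Ruling out useful mixtures.** For orthogonal actions, a matrix power acts on each action separately. But there are only $d$ such actions, and the rate $(dT)^{2/3}$ needs exponentially many. Small inner products can then combine inside an ill-conditioned Gram matrix, and might lift some mixture above every repeated action. We exclude this by writing the matrix power as an average of resolvents. Each resolvent describes a ridge regression of a constant on the remembered actions. Lemma 1 shows that this regression barely overshoots at any action, whatever the weights.

**Limiting indirect information.** A briefly played action stays in memory and perturbs the next $m$ features. The learner can therefore observe it indirectly, at scores where the link is steep. If the current action occupies a fraction $1-q$ of the memory, Lemma 2 shows that its feature moves by $O(q)$ while its score drops in proportion to $Sq$. Taking $S=\sqrt\kappa$ makes indirect observations as expensive as direct ones.

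## 4 Conclusion

Memory couples to dimension and curvature through a phase of regret $\kappa^{1/3}(dT)^{2/3}$ that ends at $dm$. This phase forces the coefficient $\sqrt\kappa\,d^2$ in (1). We have not determined the rate when $\Phi$ is below $m$, the rate of the second phase without coverage, or the optimal power of $\kappa$ for the pure logistic link. We made no attempt to optimize the powers of $\omega$.

## A Related Work

**Bandits with memory.** Clerici et al. (2024) introduced the matrix-power model and asked for a lower bound for general $m$ and $\gamma$. The closest results to ours are those of Ann et al. (2026) and Liu and Jia (2026). The upper bound $\widetilde O(d\sqrt T+dm+\kappa d^2)$ is due to Liu and Jia, and we include a proof only for completeness. For $K$ arms, Malik et al. (2023) study problems in which repeating one action is best, and find an additive cost of order $Km$.

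**Costly exploration.** The exponent $2/3$ is familiar when information must be paid for, as with switching costs (Dekel et al., 2014). Amichay and Mansour (2025) base a lower bound for rising bandits on the fact that testing an arm is costly even when the arms are nearly identical. We use the same principle, in a setting where actions interact.

**Curvature.** Dong et al. (2019) and Jun et al. (2021) show that curvature can force a long initial phase in logistic bandits. Rajaraman et al. (2024) study such burn-in costs for ridge bandits. Our proof that $\kappa d^2$ is necessary follows their idea of bounding how fast correlation with a hidden direction can grow.

## B Proof of Theorem 1

**Normalization.** Divide all actions by $\rho$ and multiply $\theta^*$ by $\rho$. Actions become unit vectors, and the constraint becomes $\|\theta^*\|\le S/2$. Let $G$ be the sum of $x_sx_s^\top$ over the remembered actions. Its spectrum lies in $[0,m]$, and the feature of $x$ is $f(G)x$, where $f(\lambda)=(1+\rho^2\lambda)^\gamma$.

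Write $f=1+\varepsilon h$ with $\varepsilon=\mathrm{sign}(\gamma)$. Then $h'(\lambda)=|\gamma|\rho^2f(\lambda)/(1+\rho^2\lambda)$. In both scalings, on $[0,m]$,
$$\tfrac12\le f\le2,\qquad h(0)=0,\qquad 0\le h\le1,\qquad h'\ge\omega/m.\tag{2}$$
In (B) we also have $h'\le1/m$. In (A) we have $|\gamma|<1$, so $h$ is concave, and the integral formula for fractional powers gives
$$h(\lambda)=\int_1^\infty\frac{\lambda}{s+\lambda}\,\nu(ds),\qquad \nu(ds)=\frac{\sin(\pi|\gamma|)}{\pi}\,\frac{(s-1)^\gamma}{s}\,ds.\tag{3}$$
By (2), $BC_\theta\le S$. This gives the claims about Assumption 1.

**Actions.** Let $a=\omega/40$ and $\eta=a^6$. By the hypothesis on $d$ we may assume $\eta^2d\ge1024$. Fix a unit vector $e$. Let $u_1,\dots,u_d$ be the unit vertices of a centred regular simplex in $e^\perp$. Extend them to a maximal family $(u_i)$ of unit vectors in $e^\perp$ with $|u_i^\top u_j|\le\eta$ for $i\ne j$. The family is finite because its members are separated. The actions are
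$$x^i=ae+\sqrt{1-a^2}\,u_i.$$
Distinct actions satisfy $|\langle x^i,x^j\rangle|\le2a^2$. Since $a^2d\ge1$, we have $\frac1d\sum_{i\le d}x^ix^{i\top}\succeq\frac1{2d}I$. Lemma 3 then gives Assumption 2.

**Parameter.** Fix $0<\Delta\le a^2/2$ and put $\sigma=\Delta/(2\sqrt d)$. Draw $v$ from $\mathcal N(0,\sigma^2I)$ on $e^\perp$, conditioned on $\|v\|\le\Delta$. Set
$$\theta^*=\tfrac14\varepsilon Se+v,\qquad z_0=\tfrac14\varepsilon Saf(m),\qquad \Lambda=a^2S.$$
In case 2, $z_0$ is the threshold of the link. It suffices to bound the regret $\overline{\mathrm{Reg}}$ averaged over $v$.

**Step 1: regret decomposition.** Suppose that $x_t$ occurs $l_t$ times among the previous $m$ actions. Put $q_t=1-l_t/m$ and $\ell_t=\min\{1,\Lambda q_t\}$. By Lemma 2,
$$z_t\le z_0-\tfrac52\Lambda q_t+f(m)v^\top x_t+2\Delta q_t\le z_0+f(m)v^\top x_t-\Lambda q_t.\tag{4}$$

Repeating the best action gives the score $z_\star=z_0+f(m)\max_iv^\top x^i$ from round $m+1$ on. Hence $\mathrm{OPT}(T)\ge T\mu(z_\star)-2m$. All three links have $\dot\mu\ge1/6$ on $[z_0-1-a^2,z_0+a^2]$. With $\bar\ell=\mathbb E\sum_t\ell_t$, inequality (4) gives
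$$\overline{\mathrm{Reg}}+2m\ \ge\ \frac{\bar\ell}6+\frac1{12}\sum_{t=1}^T\mathbb E\Big[\max_iv^\top x^i-v^\top x_t\Big].\tag{5}$$
Both terms on the right are nonnegative.

**Step 2: information is needed.** Maximality of the family gives $\max_i|v^\top u_i|\ge\eta\|v\|$. The simplex vertices sum to zero, so $\max_iv^\top u_i\ge0\ge\min_iv^\top u_i$. By the symmetry of $v$ and Lemma 4(a),
$$\mathbb E\max_iv^\top x^i\ge\tfrac12\sqrt{1-a^2}\,\eta\,\mathbb E\|v\|\ge\tfrac14\eta\sigma\sqrt d.$$
Let $\mathcal I$ be the mutual information between $v$ and the history of actions and rewards. Lemma 4(b) gives $\mathbb E[v^\top x_t]\le\sigma\sqrt{2\mathcal I}$. By (5),
$$\mathcal I\le\eta^2d/128\quad\Longrightarrow\quad\overline{\mathrm{Reg}}+2m\ge\eta T\Delta/192.\tag{6}$$

**Step 3: information is expensive.** We enlarge the history, which can only increase the information. The first time an action $x$ is played with $q_t\le1/2$, we insert a message $v^\top x+\mathcal N(0,1/T)$ just before the reward.

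Such an action has already been played at least $\lceil m/2\rceil$ times. Each of its first $\lceil m/2\rceil$ plays had $q>1/2$, and hence $\ell\ge a^2/2$. The expected number of messages is therefore at most $4\bar\ell/(a^2m)$. By Lemma 4(d), each carries at most $\frac12\log(1+T)$ nats.

Now condition on the enlarged history just before the reward of round $t$.

- If $q_t\le1/2$, a message about $x_t$ is present. Lemmas 2(i) and 4(c) bound the standard deviation of $z_t$ by $2/\sqrt T+2\sigma q_t$.
- If $q_t>1/2$, the standard deviation is at most $2\sigma\le4\sigma q_t$.

In both cases $\mathrm{Var}(z_t)\le8/T+16\sigma^2q_t^2$.

Let $w_t\le1$ be the largest value of $\dot\mu$ over the possible values of $z_t$. We claim that
$$\Lambda^2w_tq_t^2\le3\ell_t.\tag{7}$$
In case 1 we have $\Lambda\le1$, so the left side is at most $\Lambda q_t=\ell_t$. In case 2, (4) gives $z_t\le z_0+a^2-\Lambda q_t$, and so $w_t\le1/\kappa+2e^{-\Lambda q_t}$. Here $\Lambda^2q_t^2/\kappa=a^4q_t^2\le\ell_t$, and $y^2e^{-y}\le\min\{1,y\}$ for $y\ge0$. This proves (7).

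By Lemma 4(d), the reward carries at most $4/T+24\sigma^2\ell_t/\Lambda^2$ nats. Given the past, actions are independent of $v$. The chain rule yields
$$\mathcal I\le4+\bar\ell\Big(\frac{6\Delta^2}{\Lambda^2d}+\frac{2\log(1+T)}{a^2m}\Big).\tag{8}$$

**Step 4: choice of $\Delta$.** If the premise of (6) fails, then $\mathcal I-4\ge\eta^2d/256$, and (8) bounds $\bar\ell$ from below. In either case, by (5) and (6),
$$\overline{\mathrm{Reg}}+2m\ \ge\ c\min\Big\{\eta T\Delta,\ \frac{\eta^2\Lambda^2d^2}{\Delta^2},\ \frac{\eta^2a^2dm}{\log(1+T)}\Big\}.$$
The choice $\Delta=\frac{a^2}2\min\{1,(S^2d^2/T)^{1/3}\}$ makes the right side at least
$$\frac{c\,a^{14}}{\log(1+T)}\min\{T,(SdT)^{2/3},dm\}.$$

Alternatively, choose $\Delta=\frac\eta8\min\{1,d/\sqrt T\}$ and use no messages. Lemma 4(c,d) gives $\mathcal I\le2T\sigma^2\le\eta^2d/128$. Then (6) gives $\overline{\mathrm{Reg}}+2m\ge c\,a^{12}\min\{T,d\sqrt T\}$. The better of the two choices proves the theorem. ∎

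### B.1 Technical lemmas for Theorem 1

**Lemma 1 (Small overshoot).** *Let $G=\sum_il_ix^ix^{i\top}$ with arbitrary $l_i\ge0$. Let $s>0$ and $r=s(G+sI)^{-1}e$. Then $r^\top x^j\ge-3a^2$ for every $j$.*

*Proof.* Put $r_0=r^\top e$. Since $0\preceq s(G+sI)^{-1}\preceq I$, we have $\|r\|^2\le r_0\le1$. Let $N=\{j:r^\top x^j<0\}$.

Suppose first that $|N|\ge1/(4\eta)$. The mean $\bar u$ of $(u_j)_{j\in N}$ satisfies $\|\bar u\|^2\le1/|N|+\eta\le5\eta$. Averaging $r^\top x^j<0$ over $N$ gives
$$a\|r\|^2\le ar_0\le\|r\|\sqrt{5\eta}.$$
Thus $\|r\|\le\sqrt5\,a^2$, which suffices.

Suppose now that $|N|<1/(4\eta)$. The equation $(G+sI)r=se$ reads
$$r=e-\sum_i\alpha_ix^i,\qquad \alpha_i=l_i\,r^\top x^i/s.$$
So $\alpha_i\le0$ on $N$ and $\alpha_i\ge0$ elsewhere. For $j\in N$,
$$0>r^\top x^j=ar_0-(1-a^2)\sum_i\alpha_iu_i^\top u_j\ge(1-a^2)\big(|\alpha_j|-\eta\|\alpha\|_1\big).$$
This shows both $|\alpha_j|\le\eta\|\alpha\|_1$ and $r^\top x^j\ge-\eta\|\alpha\|_1$. Also $\sum_i\alpha_i=(1-r_0)/a\le1/a$. Hence
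$$\|\alpha\|_1=\sum_i\alpha_i+2\sum_{j\in N}|\alpha_j|\le\frac1a+\frac12\|\alpha\|_1.$$
Therefore $\|\alpha\|_1\le2/a$ and $r^\top x^j\ge-2a^5$. ∎

**Lemma 2 (Cost of a mixed memory).** *Let $G$ be the Gram matrix of at most $m$ actions, of which exactly $l$ equal the action $x$. Let $q=1-l/m$. Then*

*(i) $\|f(G)x-f(m)x\|\le2q$;*

*(ii) $e^\top h(G)x\le a\,h(m)-10a^2q$.*

*Proof.* The other remembered actions are nearly orthogonal to $x$, so
$$\|(G-lI)x\|\le2a^2mq.\tag{9}$$

*Scaling (B), or scaling (A) with $l\ge m/2$.* Here $|h(\lambda)-h(l)|\le\frac2m|\lambda-l|$ on $[0,m]$. In (A) this holds because concavity bounds these chord slopes by $h(l)/l$. The spectral theorem and (9) give
$$\|h(G)x-h(l)x\|\le4a^2q.$$
Moreover, $40aq\le h(m)-h(l)\le q$. The lower bound follows from (2). The upper bound follows from $h'\le1/m$ in (B) and from concavity in (A). Since $e^\top x=a$, both claims follow.

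*Scaling (A) with $l<m/2$.* Claim (i) holds because $0\le h\le1$ and $q>1/2$. For (ii), take $r$ as in Lemma 1. By (9) and $\|r\|\le1$,
$$(s+l)\,r^\top x=sa-r^\top(G-lI)x\ge sa-2a^2m.$$
If $s\ge2am$, the right side is nonnegative, so $(s+m/2)\,r^\top x\ge sa-2a^2m$. If $s<2am$, Lemma 1 gives $(s+m/2)\,r^\top x\ge-3a^2m\ge sa-5a^2m$. In both cases,
$$e^\top G(G+sI)^{-1}x=a-r^\top x\le(a+10a^2)\,\frac{m/2}{s+m/2}.$$
Integrating with (3) gives $e^\top h(G)x\le(a+10a^2)h(m/2)$. By (2), $h(m/2)\le h(m)-20a$ and $h(m/2)\le1$. Thus $e^\top h(G)x\le ah(m)-10a^2$. ∎

**Lemma 3 (Coverage).** *In either scaling, suppose that $d$ normalized actions satisfy $\frac1d\sum_ix^ix^{i\top}\succeq\frac1{2d}I$. From any memory state and for any $L\ge128\,d\log d$, there are $L$ actions whose normalized features satisfy $\sum b_tb_t^\top\succeq\frac L{32d}I$. Since $B\le2\rho$, Assumption 2 follows.*

*Proof.* We use the potential of Ahlswede and Winter (2002). Let $V$ be one quarter of the feature Gram matrix collected so far. For $\|b\|\le2$, the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ gives
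$$\operatorname{tr}e^{-V-bb^\top/4}\le\operatorname{tr}e^{-V}-\tfrac18b^\top e^{-V}b.$$
The average of $bb^\top$ over the $d$ actions is at least $\frac1{2d}f(G)^2\succeq\frac1{8d}I$. So some action multiplies the potential by at most $1-\frac1{64d}$. After $L$ such steps, $\lambda_{\min}(V)\ge\frac L{64d}-\log d\ge\frac L{128d}$. ∎

## C Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* For the lower bound, note that
$$\Phi\le\min\{T,\kappa^{1/3}(dT)^{2/3},d\sqrt T+dm\}+\min\{T,\kappa d^2\}.$$
Theorem 1 in scaling (B) handles the first minimum, using Gaussian rewards if $\kappa<4$. Let $K=8\log(10\kappa d^2)$. If $\kappa\ge8K$, Proposition 1 handles the second minimum. Otherwise $\min\{T,\kappa d^2\}\le\sqrt{8K}\min\{T,d\sqrt T\}$, and $\min\{T,d\sqrt T\}$ is at most the first minimum.

For the upper bound, take the best of the trivial bound $2T$ and the two bounds of Proposition 2. The part $d\log d$ of $L$ is $\widetilde O((dT)^{2/3})$ when $T\ge d$, and $\Phi=T$ when $T<d$. ∎

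*Proof of Corollary 1.* Fix $k\ge0$ and $\delta\in(0,1)$, and let $d\to\infty$ with
$$\kappa=d^k,\qquad m=\lceil\kappa d^{3-2\delta}\rceil,\qquad T=\lceil\kappa d^{5-3\delta}\rceil.$$
Theorem 1 gives regret $\widetilde\Omega(\kappa d^{4-2\delta})$. We use case 1 when $k=0$ and case 2 otherwise, in scaling (A) for part (a) and scaling (B) for part (b).

The terms $\sqrt{mT}\asymp\kappa d^{4-5\delta/2}$, $d\sqrt T\asymp\sqrt\kappa\,d^{(7-3\delta)/2}$ and $\kappa d^2$ are all polynomially smaller than this. Since $(mT)^{1/4}\asymp\sqrt\kappa\,d^{2-5\delta/4}$, we must have
$$kp+r\ge k/2+2-3\delta/4.$$
Taking $k=0$ and $\delta\to0$ gives $r\ge2$. Taking $k\to\infty$ gives $p\ge1/2$. The example in (a) is $k=0$, $\delta=1/2$. ∎

### C.1 The burn-in term

**Proposition 1.** *Let $K=8\log(10\kappa d^2)$. If $\kappa\ge8K$ and $d\ge CK$, then $\mathfrak R_\gamma\ge c\min\{T,\kappa d^2/K^2\}-m$.*

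*Proof.* Use scaling (B), normalized as in Appendix B. The action set is the unit sphere, so Lemma 3 gives Assumption 2. Put $\sigma=K/\sqrt d$, and draw $\theta^*=v$ from $\mathcal N(0,\sigma^2I_d)$ conditioned on $\|v\|\le2K$. Use leaky logistic rewards with $z_0=K/4$. Assumption 1 holds because $BC_\theta\le4K\le\kappa/2$.

Let $n=\min\{T,\lfloor c_1\kappa d^2/K^2\rfloor\}$ for a small constant $c_1$. Consider an auxiliary run of $n$ rounds in which the Bernoulli part of each reward is replaced by zero. Its rewards form a canonical family with $\dot\mu=1/\kappa$. By Lemma 4(c,d), its history carries at most $2n\sigma^2/\kappa\le2c_1d$ nats about $v$. Revealing which of $0,z_1,\dots,z_n$ is largest adds at most $\log(n+1)\le K$ nats. By Lemma 4(b),
$$\mathbb E\max\{0,z_1,\dots,z_n\}\le2\sigma\sqrt{2(2c_1d+K)}\le K/80$$
when $c_1$ is small and $C$ is large. So with probability at least $0.9$, all auxiliary scores are at most $K/8$.

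Couple the real run to the auxiliary run by sharing the Gaussian noise and the learner's randomness. Generate its Bernoulli parts as $\mathbf 1\{U_t\le\mathrm{sig}(z_t-z_0)\}$, with independent uniform $U_t$. Let $E$ be the event that all auxiliary scores are at most $K/8$, that $U_t>e^{-K/8}$ for all $t\le n$, and that $\|v\|\ge K/2$. By Lemma 4(a),
$$\mathbb P(E)\ge1-0.1-0.1-0.25\ge\tfrac12.$$

On $E$ the two runs coincide for $n$ rounds. Repeating $v/\|v\|$ gives a score of at least $K/4$ in every round, and so beats the learner by at least $0.4$ in each of these rounds. Copying the learner's actions afterwards loses at most $2m$. The pathwise regret is thus at least $0.4n-2m$ on $E$, and it is always nonnegative. Its mean is at least $n/5-m$. ∎

### C.2 Upper bounds

**Proposition 2.** *Under Assumption 1, some learner has regret $\widetilde O(d\sqrt T+dm+\kappa d^2)$. Under Assumptions 1 and 2, some learner has regret $\widetilde O(L+\kappa^{1/3}(dT)^{2/3})$.*

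The first claim is the result of Liu and Jia (2026). The proof below uses rare switching (Abbasi-Yadkori et al., 2011) and standard likelihood martingales (Zhang, 2006; Lee et al., 2024). As in Ann et al., exact planning is allowed.

*Proof.* Divide features by $B$ and multiply $\theta^*$ by $B$. Then $\|b_t\|\le1$. Assumption 1 forces $BC_\theta\le\kappa$, so $\|\theta^*\|\le\kappa$.

Let $\Theta$ be a $T^{-2}$-net of the parameter ball, with $|\Theta|\le(1+2\kappa T^2)^d$. Moving $\theta^*$ to the net changes each mean by at most $T^{-2}$. By Pinsker's inequality, it changes the law of the history by at most $T^{-3/2}$ in total variation. The regret changes by $O(1)$, so we may assume $\theta^*\in\Theta$.

**Confidence sets.** Let $\mathcal L_t(\theta)$ be the log-likelihood of the rounds before $t$, and let $\beta=\log(2T|\Theta|)$. Define the nested sets
$$\mathcal C_t=\{\theta\in\Theta:\ \mathcal L_s(\theta)\ge\max\nolimits_\Theta\mathcal L_s-\beta\ \text{ for all }s\le t\}.$$
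If this set becomes empty, the learner plays arbitrarily. Put $D(z,z')=\psi(z)+\psi(z')-2\psi(\frac{z+z'}2)$. For each $\theta$, both
$$e^{\mathcal L_t(\theta)-\mathcal L_t(\theta^*)}\qquad\text{and}\qquad\exp\Big(\tfrac12\big[\mathcal L_t(\theta)-\mathcal L_t(\theta^*)\big]+\tfrac12\sum_{s<t}D(b_s^\top\theta,z_s)\Big)$$
are martingales with mean one. By Ville's inequality, with probability at least $1-1/T$ all of them stay below $e^\beta$. We work on this event, whose complement adds at most $2$ to the regret. On it, $\theta^*\in\mathcal C_t$, and every $\theta\in\mathcal C_t$ has $\sum_{s<t}D(b_s^\top\theta,z_s)\le3\beta$.

Let $w_s$ be the minimum of $\dot\mu$ on the convex hull of $\{b_s^\top\theta:\theta\in\mathcal C_s\}$. Let $H_t=\kappa^{-2}I+\sum_{s<t}w_sb_sb_s^\top$. For $\theta\in\mathcal C_s$, strong convexity gives $D(b_s^\top\theta,z_s)\ge w_s(b_s^\top\theta-z_s)^2/4$. Hence
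$$\|\theta-\theta^*\|_{H_t}^2\le\Gamma:=4+12\beta=\widetilde O(d)\qquad\text{for all }\theta\in\mathcal C_t.\tag{10}$$

**Planning.** Let $W_\theta(n)$ be the largest total mean reward of $n$ rounds under $\theta$, over all action sequences and all initial memories. Changing the initial memory changes the value of a sequence by at most $2m$. So $W_\theta$ is subadditive and $W_\theta-2m$ is superadditive. By Fekete's lemma, $g_\theta=\lim_n W_\theta(n)/n$ satisfies
$$ng_\theta\le W_\theta(n)\le ng_\theta+2m.$$
In particular, $\mathrm{OPT}(T)\le Tg_{\theta^*}+2m$. Call a sequence attaining $W_\theta(T)$ the *plan* of $\theta$. From any memory, its first $n$ actions earn under $\theta$ at least
$$W_\theta(T)-W_\theta(T-n)-2m\ge ng_\theta-4m.\tag{11}$$

**First claim.** An epoch starts at $t=1$, and again whenever $\det H_t$ exceeds twice its value at the last start. At a start $\tau$, choose $\theta_\tau\in\mathcal C_\tau$ maximizing $g_\theta$, and follow its plan. There are $\widetilde O(d)$ epochs. Writing $\tau(t)$ for the start of the epoch containing $t$, (11) bounds the regret by
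$$\widetilde O(dm)+\sum_t\big|\mu(b_t^\top\theta_{\tau(t)})-\mu(z_t)\big|.$$

Put $\delta_t=\sqrt{2\Gamma}\,\|b_t\|_{H_t^{-1}}$ and $p_t=\min\{1,w_t\|b_t\|_{H_t^{-1}}^2\}$. The determinant lemma gives $\sum_tp_t\le2d\log(1+\kappa^2T)$. Since $H_t\preceq2H_{\tau(t)}$, (10) places both $b_t^\top\theta_{\tau(t)}$ and the hull defining $w_t$ within $\delta_t$ of $z_t$.

- If $\delta_t\le1$, then $|\ddot\mu|\le\dot\mu$ bounds the $t$-th summand by $\exp(2)\,w_t\delta_t\le\exp(2)\sqrt{2\Gamma p_t}$.
- If $\delta_t>1$, then $p_t\ge1/(2\Gamma\kappa)$, and the summand is at most $2\le4\Gamma\kappa p_t$.

By Cauchy–Schwarz, the sum is $\widetilde O(d\sqrt T+\kappa d^2)$.

**Second claim.** Play the block of Assumption 2 for $j=\lceil\kappa^{1/3}(dT)^{2/3}/L\rceil$ repetitions, or until the horizon ends. This costs $O(jL)$. Afterwards $H_t\succeq\frac{jL}{128\kappa d}I$. Choose any $\hat\theta\in\mathcal C_t$ and follow its plan. By (10),
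$$\|\hat\theta-\theta^*\|^2\le\frac{128\,\kappa d\,\Gamma}{jL}.$$
Mean rewards and $g_\theta$ are $1$-Lipschitz in $\theta$. By (11), the regret is at most
$$O(jL+m)+2T\|\hat\theta-\theta^*\|=\widetilde O\big(L+\kappa^{1/3}(dT)^{2/3}\big).\qquad∎$$

## D Auxiliary Lemmas

We use the following inequality of Brascamp and Lieb (1976). Suppose that a density is proportional to $\exp(-\frac12v^\top Qv-\varphi(v))$, where $Q\succ0$ and $\varphi$ is convex with values in $(-\infty,\infty]$. Then its covariance is at most $Q^{-1}$.

**Lemma 4.** *Let $d\ge100$. Let $v$ be $\mathcal N(0,\sigma^2I)$ on a space of dimension $d-1$ or $d$, conditioned on $\|v\|\le2\sigma\sqrt d$. Observations are collected adaptively. Each is either a reward from a canonical family whose score is affine in $v$, or a message $v^\top x+\mathcal N(0,1/T)$ with $\|x\|\le1$.*

*(a) $\mathbb P(\|v\|\ge\sigma\sqrt{d/2})\ge3/4$.*

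*(b) If $X$ is a function of a random variable $Z$ and $\|X\|\le1$, then $\mathbb E[v^\top X]\le\sigma\sqrt{2\mathcal I(v;Z)}$.*

*(c) Given any history, $\mathrm{Var}(v^\top u)\le\sigma^2\|u\|^2$ for all $u$. If the history contains a message about $x$, then $\mathrm{Var}(v^\top x)\le1/T$.*

*(d) Given any history, the next message carries at most $\frac12\log(1+T\sigma^2)$ nats about $v$. The next reward, with score $z$, carries at most $\frac12w\,\mathrm{Var}(z)$ nats, where $w$ bounds $\dot\mu$ on the possible values of $z$.*

*Proof.* (a) By Chebyshev's inequality, the unconditioned $\|v\|^2/\sigma^2$ lies in $[d/2,4d]$ with probability at least $3/4$. Conditioning only increases this probability.

(b) This is the argument of Russo and Zou (2016). The prior is symmetric, and by Brascamp–Lieb all its exponential tilts have covariance at most $\sigma^2I$. So $\mathbb Ee^{\lambda v^\top u}\le e^{\lambda^2\sigma^2/2}$ for $\|u\|\le1$. The variational formula for relative entropy gives $\lambda\mathbb E[v^\top X]\le\mathcal I(v;Z)+\lambda^2\sigma^2/2$. Optimizing over $\lambda>0$ gives the claim.

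(c) Every likelihood factor is log-concave in $v$, and the choice of each query depends only on the past. Apply Brascamp–Lieb to the posterior with $Q=\sigma^{-2}I$. For the second claim use $Q=\sigma^{-2}I+T\tilde x\tilde x^\top$, where $\tilde x$ is the projection of $x$ onto the space of $v$.

(d) The first claim follows from (c) and the capacity of the Gaussian channel. For the second, let $P_z$ be the reward law and let $\bar z$ be the conditional mean of $z$. The possible values of $z$ form an interval. The information is at most
$$\mathbb E\,\mathrm{KL}(P_z\|P_{\bar z})=\mathbb E\big[\psi(\bar z)-\psi(z)-\mu(z)(\bar z-z)\big]\le\tfrac12w\,\mathrm{Var}(z).\qquad∎$$
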